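\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\D{\mathrm{d}}
\newcommand\E{\mathrm{e}}
\newcommand\q{\mathfrak{q}}
\newcommand\bb{\mathfrak{b}}
\newcommand\KL{D_{\mathrm{KL}}}
\newcommand\HS{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Elementary Proofs of Finiteness for Relative Entropy and\\ Mutual Information in Gaussian Field Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the three main results of Schr\"ofl and Floerchinger on massive Gaussian scalar fields. On a finite union of bounded Lipschitz domains in $\R^d$, two fields that differ only in their mass have finite relative entropy exactly when $d<4$. On a bounded Lipschitz domain and at equal mass, two distinct continuous non-negative Robin coefficients give finite relative entropy exactly when $d<3$, while a Dirichlet and a Robin field never do. For the field on $\R^d$, the mutual information between two bounded open regions is finite if they are a positive distance apart, and infinite if they are rectangles sharing a face. We use finite dimensional marginals, Fourier series on a cube and Bessel's inequality. The Feldman--H\'ajek Theorem, Weyl's law and trace class estimates are not needed. For separated regions the proof also yields an explicit upper bound of area law type.
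\end{abstract}

\tableofcontents

\section{Introduction}

The entropy of a continuum field is ultraviolet divergent, but the relative entropy of two fields may be finite. Whether it is depends on how the two fields differ at short distances. For Gaussian scalar fields, Schr\"ofl and Floerchinger \cite{SF} settled this question in three situations: a change of mass, a change of boundary condition, and the removal of all correlations between two regions. The present work gives simpler proofs of all three results. Throughout, masses are positive, and the classical boundary conditions are those of Dirichlet, Neumann, Robin and periodic type.

\begin{theorem*}[Theorem \ref{thm:mass}]
Let $\Omega\subset\R^d$ be a finite union of bounded Lipschitz domains. Two fields over $\Omega$ with a common classical boundary condition and distinct masses have finite relative entropy if and only if $d<4$.
\end{theorem*}

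In \cite{SF} the boundary is called piecewise smooth, and the term is not defined. We read it in the usual way, as excluding outward cusps. Our hypothesis admits corners, edges, slits and inward cusps. Some exclusion is necessary, since the statement fails for a planar region bounded by three smooth arcs, two of which form a cusp (Appendix \ref{app:cusp}). Regions on which Weyl's law is assumed to hold, as in the argument of \cite{SF}, are covered in any case (Remark \ref{rem:weyl}).

\begin{theorem*}[Theorems \ref{thm:robin} and \ref{thm:dirichlet}]
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, and fix the mass. Two Robin fields with distinct continuous coefficients $\sigma_1,\sigma_2\geq0$ have finite relative entropy if and only if $d<3$. Between the Dirichlet field and such a Robin field, the relative entropy is infinite in both orders and for every $d$.
\end{theorem*}

This includes the Neumann case $\sigma=0$ and the $C^1$-boundaries considered in \cite{SF}.

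\begin{theorem*}[Theorems \ref{thm:separated} and \ref{thm:touching}]
Consider the field on $\R^d$ and disjoint open sets $A$ and $B$. If $A$ is bounded and $\dist(A,B)>0$, then the mutual information $I(A:B)$ is finite and obeys the explicit bound \eqref{eq:area}. If $A$ and $B$ are rectangles touching along a face, then $I(A:B)=+\infty$.
\end{theorem*}

The proofs in \cite{SF} first decide whether two Gaussian measures are equivalent, by the Feldman--H\'ajek Theorem \cite{Feldman,Hajek} and a description of the Cameron--Martin spaces. Each case then draws on a further substantial result. These are Weyl's law for the mass, the short distance behaviour of the Neumann Green's function for Robin conditions, and a trace class estimate of Guerra, Rosen and Simon \cite{GRS} for the mutual information. Bolin and Kirchner \cite{BK} also combine Feldman--H\'ajek with Weyl's law to obtain the threshold $d=4$ for Whittle--Mat\'ern fields with Dirichlet conditions. Pillai \cite{Pillai} proves singularity for stationary Mat\'ern fields in $d=4$ by estimating the correlations of localized Fourier coefficients.

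We use none of these results. The only input from information theory is that a relative entropy is the supremum over finite dimensional marginals. Both critical dimensions then come from Fourier series on the unit cube, and the spectrum and Green's function of $\Omega$ never enter. The largest saving is for the mutual information. There a single inequality, \eqref{eq:key}, keeps the correlations between the regions away from one and also makes them square summable.

Several ingredients are old. Studying Gaussian measures through the divergences of their marginals is H\'ajek's method \cite{Hajek}, and Lemma \ref{lem:criterion} is an entropic form of the Feldman--H\'ajek criterion, which we prove directly. Its formulation through a difference of forms follows \cite{PSSW,SF}. Comparison with cubes is a crude version of the bracketing of Weyl and Courant \cite[Ch.~VI]{CH}. Formula \eqref{eq:canonical} is due to Gelfand and Yaglom \cite{GY}, and \eqref{eq:ims} is the Caccioppoli (or IMS) identity. Cutting off a harmonic function to obtain a shift of finite energy is a familiar device for the free field. The closest use known to us is that of Schramm and Sheffield \cite[Sec.~3.1]{SS}, who show by a Cameron--Martin argument that the joint law of the planar massless field on separated sets is absolutely continuous with respect to the product law. We have not found \eqref{eq:key} or \eqref{eq:area} in the literature.

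\emph{Outline.} Section \ref{sec:fields} defines the fields, and Section \ref{sec:info} reduces relative entropy and mutual information to linear algebra. The three results are proved in Section \ref{sec:main}. Appendix \ref{app:cusp} contains the example with a cusp, which the proofs do not use.

\emph{Notation and Definitions.} Functions and Hilbert spaces are real, regions are non-empty and open, and $\N=\{1,2,\dots\}$. For a symmetric bilinear form we write $\bb[u]=\bb(u,u)$. The space $H^1(\Omega)$ consists of the $L^2$-functions with weak gradient in $L^2$, and $H^1_0(\Omega)$ is the closure of the test functions $C_0^\infty(\Omega)$ in it. We take for granted the trace theorem on Lipschitz domains and the invariance of $H^1$ under bi-Lipschitz maps \cite[Ch.~3]{McLean}. We set $Q=(0,1)^d$ and $F=(0,1)^{d-1}\times\{0\}$. The letter $K$ denotes a positive constant that may change from line to line. For $d=1$, surface integrals are sums over boundary points.

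\section{Gaussian Functional Integrals}\label{sec:fields}

In this Section we describe a field by its action and fix the coordinates used near the boundary.

\subsection{Free Scalar Fields}

An action over a region $\Omega$ is given by a Hilbert space $V$ with inner product $\q$ such that
\begin{equation}\label{eq:V}
H_0^1(\Omega)\subset V\subset H^1(\Omega)\quad\text{with continuous inclusions.}
\end{equation}
For $f\in C_0^\infty(\Omega)$, define $\hat Gf\in V$ and the covariance $C$ by
\begin{equation}\label{eq:green}
\q(\hat Gf,v)=\int_\Omega fv\quad(v\in V),\qquad C(f,g)=\int_\Omega f\,\hat Gg=\q(\hat Gf,\hat Gg).
\end{equation}
The map $\hat G$ is injective because $V$ contains the test functions. Its range is dense in $V$, since a vector orthogonal to the range vanishes as a distribution. The associated \emph{field} is the centred Gaussian measure with covariance $C$ on the distributions $\varphi$ over $\Omega$. The $\sigma$-algebra is generated by the variables $\varphi(f)$, and countably many of them suffice.

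\subsection{Boundary Conditions and Charts}\label{sec:charts}

The classical fields of mass $m>0$ have
\begin{equation}\label{eq:action}
\q(u,v)=\int_\Omega\left(\nabla u\cdot\nabla v+m^2uv\right)+\int_{\partial\Omega}\sigma uv\,\D S ,
\end{equation}
so that $\hat G=(-\Delta+m^2)^{-1}$ with the chosen boundary condition. For Dirichlet, Neumann and periodic conditions, $\sigma=0$ and $V$ is $H_0^1(\Omega)$, $H^1(\Omega)$ and the periodic subspace of $H^1(\Omega)$ on a rectangle, respectively. For Robin conditions on a bounded Lipschitz domain, $V=H^1(\Omega)$ and $\sigma\geq0$ is continuous. The sign of $\sigma$ serves only to make $\q$ equivalent to the $H^1$ inner product, and any continuous $\sigma$ with that property is equally allowed. On rougher regions, any realization of these conditions that satisfies \eqref{eq:V} is allowed.

Let $\Omega$ be a bounded Lipschitz domain and $z\in\partial\Omega$. In suitable Cartesian coordinates, $\Omega$ is given near $z$ by $x_d>\gamma(x_1,\dots,x_{d-1})$ with $\gamma$ Lipschitz. For small $\ell$, after a translation,
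\[
\Phi(y,t)=(\ell y,\ \gamma(\ell y)+\ell t)
\]
is a bi-Lipschitz map of $(0,1)^{d-1}\times(-1,1)$ onto an arbitrarily small neighbourhood $U$ of $z$, with $\Phi(Q)=U\cap\Omega$ and $\Phi(F)=U\cap\partial\Omega$. We call $\Phi$ a \emph{chart}. Composition with $\Phi$ changes $H^1$-norms, and $L^2$-norms in the volume and on the boundary, by bounded factors.

Finitely many sets $U$ cover $\partial\Omega$. The rest of $\Omega$ is compact and is covered by finitely many open cubes inside $\Omega$. Hence every bounded Lipschitz domain, and every finite union of such domains, is a finite union of bi-Lipschitz images of $Q$.

\section{Information Theory and Finite Dimensional Marginals}\label{sec:info}

\subsection{Relative Entropy}

As usual, $\KL(\mu\|\nu)=\int\log(\D\mu/\D\nu)\,\D\mu$ if $\mu\ll\nu$, and $\KL(\mu\|\nu)=+\infty$ otherwise. We use two general properties \cite[Thms.~9 and 21]{EH}. Restricting both measures to a sub-$\sigma$-algebra does not increase $\KL$. Along an increasing sequence of $\sigma$-algebras that generates the whole $\sigma$-algebra, the restricted relative entropies converge to $\KL$. Therefore
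\begin{equation}\label{eq:sup}
\KL(\mu_1\|\mu_2)=\sup_E D_E ,
\end{equation}
where $E$ runs over the finite dimensional spaces of test functions and $D_E$ is the relative entropy between the laws of $\varphi|_E$.

Let $\mu_1,\mu_2$ be centred Gaussian with positive definite covariances $C_1,C_2$. Choose a basis $f_j$ of $E$ that is orthogonal for both. The variables $\varphi(f_j)$ are independent under either measure, so
\begin{equation}\label{eq:finite}
D_E=\sum_jh(\alpha_j),\qquad \alpha_j=\frac{C_1[f_j]}{C_2[f_j]},\qquad h(\alpha)=\tfrac12(\alpha-1-\log\alpha).
\end{equation}

A bounded symmetric form $\bb$ on a separable Hilbert space is called \emph{Hilbert--Schmidt} if the operator representing it is. For any orthonormal basis $(e_j)$,
\begin{equation}\label{eq:HS}
\|\bb\|_\HS^2=\sum_{j,k}\bb(e_j,e_k)^2=\sup\sum_j\bb[u_j]^2 ,
\end{equation}
where the supremum is over finite orthonormal families $(u_j)$. To see that the supremum is no smaller than the double sum, diagonalize $\bb$ on the span of $e_1,\dots,e_n$.

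\begin{lemma}\label{lem:criterion}
Let $\mu_1,\mu_2$ be the fields given by two equivalent inner products $\q_1,\q_2$ on the same space $V$. Then $\KL(\mu_1\|\mu_2)<+\infty$ if and only if $\q_1-\q_2$ is Hilbert--Schmidt on $V$.
\end{lemma}

\begin{proof}
Work in $(V,\q_2)$ and write $\q_1(u,v)=\q_2(Tu,v)$. The operator $T$ is self-adjoint, with $K^{-1}\leq T\leq K$. By \eqref{eq:green} we have $\hat G_1=T^{-1}\hat G_2$, whence
\[
C_2(f,g)=\q_2(\hat G_2f,\hat G_2g),\qquad C_1(f,g)=\q_2(\hat G_2f,T^{-1}\hat G_2g).
\]
So the $\alpha_j$ in \eqref{eq:finite} are the eigenvalues of the compression of $T^{-1}$ to $\hat G_2E$. They lie in $[K^{-1},K]$, where $h(\alpha)$ is comparable to $(\alpha-1)^2$. Thus $D_E$ is comparable, uniformly in $E$, to $\|P_E(T^{-1}-I)P_E\|_\HS^2$, where $P_E$ is the orthogonal projection onto $\hat G_2E$. The range of $\hat G_2$ is dense and so contains an orthonormal basis. The supremum over $E$ of the last quantity is therefore $\|T^{-1}-I\|_\HS^2$. Finally, $T^{-1}-I=-T^{-1}(T-I)$ is Hilbert--Schmidt exactly when $T-I$ is, and $T-I$ represents $\q_1-\q_2$.
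\end{proof}

The next Lemma moves the Hilbert--Schmidt property between $\Omega$ and the cube, in either direction. It also shows that the property is the same for equivalent inner products.

\begin{lemma}\label{lem:compare}
Let $R_i:V\to V_i$ be finitely many bounded operators between separable Hilbert spaces, and let $\bb_i$ be Hilbert--Schmidt forms on $V_i$. A bounded symmetric form $\bb$ on $V$ with $|\bb[u]|\leq K\sum_i|\bb_i[R_iu]|$ for all $u$ is Hilbert--Schmidt.
\end{lemma}

\begin{proof}
If $B_i$ represents $\bb_i$, the Hilbert--Schmidt operator $R_i^*B_iR_i$ represents $\bb_i(R_i\,\cdot\,,R_i\,\cdot\,)$. Now apply the last expression in \eqref{eq:HS} and the triangle inequality in $\ell^2$.
\end{proof}

\subsection{Mutual Information}

Consider the field of mass $m$ on $\R^d$, with $V=H^1(\R^d)$ and $\sigma=0$. Let $A,B$ be disjoint regions, and let $\mu_A$, $\mu_B$ and $\mu_{AB}$ be the laws of the field restricted to $A$, $B$ and $A\cup B$. These are the fields with free boundary conditions in \cite{SF}. The mutual information is
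\[
I(A:B)=\KL(\mu_{AB}\|\mu_A\otimes\mu_B).
\]

In \eqref{eq:sup} it suffices to take $E=E_A\oplus E_B$, with $E_A\subset C_0^\infty(A)$ and $E_B\subset C_0^\infty(B)$ of equal dimension. The singular value decomposition gives $C$-orthonormal bases $(f_j)$ of $E_A$ and $(g_j)$ of $E_B$ with $C(f_j,g_k)=\rho_j\delta_{jk}$ and $\rho_j\geq0$. Here $\rho_j<1$, since $C[f_j-g_j]>0$. The functions $f_j\pm g_j$ are orthogonal for both measures, with variance ratios $1\pm\rho_j$. Hence \eqref{eq:finite} becomes
\begin{equation}\label{eq:canonical}
D_E=-\frac12\sum_j\log(1-\rho_j^2).
\end{equation}

\section{Finiteness of Relative Entropy in Statistical Field Theory}\label{sec:main}

In Sections \ref{sec:mass} and \ref{sec:bc} we test one form on the cube and transfer the answer to $\Omega$. Section \ref{sec:mi} is independent of these and of Lemmas \ref{lem:criterion} and \ref{lem:compare}.

\subsection{Fields with Different Masses}\label{sec:mass}

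Let $c_k$, $k\in\N_0^d$, and $s_k$, $k\in\N^d$, be the functions $\prod_i\cos(\pi k_ix_i)$ and $\prod_i\sin(\pi k_ix_i)$, normalized in $L^2(Q)$. Put $\omega_k=(1+\pi^2|k|^2)^{1/2}$. Integration by parts gives $\langle u,c_k\rangle_{H^1}=\omega_k^2\langle u,c_k\rangle_{L^2}$ for all $u\in H^1(Q)$. So the $c_k/\omega_k$ form an orthonormal basis of $H^1(Q)$. Likewise, the $s_k/\omega_k$ form an orthonormal basis of $H_0^1(Q)$.

\begin{lemma}\label{lem:volume}
The form $\mathfrak v[u]=\int_Qu^2$ is Hilbert--Schmidt on $H^1(Q)$ for $d<4$. It is not Hilbert--Schmidt on $H_0^1(Q)$ for $d\geq4$.
\end{lemma}

\begin{proof}
In both bases $\mathfrak v$ is diagonal with entries $\omega_k^{-2}$. Over $\N_0^d$ as well as over $\N^d$, the sum $\sum_k\omega_k^{-4}$ converges exactly when $d<4$.
\end{proof}

\begin{theorem}\label{thm:mass}
Let $\mu_1,\mu_2$ be fields over a bounded region $\Omega\subset\R^d$ with the same classical boundary condition and with masses $m_1\neq m_2$.
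\begin{enumerate}
\item[(i)] If $d\geq4$, then $\KL(\mu_1\|\mu_2)=+\infty$.
\item[(ii)] If $d<4$ and $\Omega$ is a finite union of bounded Lipschitz domains, then $\KL(\mu_1\|\mu_2)<+\infty$. For Dirichlet conditions, this holds on every bounded region.
\end{enumerate}
\end{theorem}

\begin{proof}
The two actions have the same domain $V$ and differ by $(m_1^2-m_2^2)\bb$, where $\bb[u]=\int_\Omega u^2$. By \eqref{eq:V} each dominates a multiple of $\bb$, so they are equivalent. By Lemma \ref{lem:criterion}, we have to decide whether $\bb$ is Hilbert--Schmidt on $V$.

(i) Rescale $Q$ to a cube inside $\Omega$ and extend by zero. This gives a bounded map $R:H_0^1(Q)\to V$ with $\mathfrak v[w]=K\,\bb[Rw]$. If $\bb$ were Hilbert--Schmidt, then by Lemma \ref{lem:compare} so would be $\mathfrak v$ on $H_0^1(Q)$, contrary to Lemma \ref{lem:volume}.

(ii) Write $\Omega$ as a finite union of bi-Lipschitz images $\Phi_i(Q)$. The maps $u\mapsto u\circ\Phi_i$ are bounded from $V$ to $H^1(Q)$, and $\bb[u]\leq K\sum_i\mathfrak v[u\circ\Phi_i]$. Lemmas \ref{lem:compare} and \ref{lem:volume} show that $\bb$ is Hilbert--Schmidt. In the Dirichlet case, use instead the extension by zero to one cube containing $\Omega$.
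\end{proof}

\begin{remark}\label{rem:weyl}
The reduction to $\bb$ is valid on every region. Suppose that the Laplacian with the given boundary condition has an eigenbasis whose eigenvalues $\lambda_n$ grow like $n^{2/d}$. Then $\bb$ is diagonal on $(V,\q_2)$ with entries $(\lambda_n+m_2^2)^{-1}$, and (ii) follows again. Thus no region to which the argument of \cite{SF} applies is lost.
\end{remark}

\subsection{Fields with Different Boundary Conditions}\label{sec:bc}

We repeat the argument with the face $F$ in place of the cube. Let $W\subset H^1(Q)$ be the closed subspace of functions with zero trace on $\partial Q\setminus F$.

\begin{lemma}\label{lem:face}
The form $\mathfrak t[u]=\int_Fu^2\,\D S$ is Hilbert--Schmidt on $H^1(Q)$ for $d<3$. It is not Hilbert--Schmidt on $W$ for $d\geq3$.
\end{lemma}

\begin{proof}
Write $k=(p,l)$ with $p\in\N_0^{d-1}$ and $l\in\N_0$. Then $|\mathfrak t(c_{p,l},c_{p',l'})|\leq2\delta_{pp'}$, and so
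\[
\|\mathfrak t\|_\HS^2\leq4\sum_p\Big(\sum_{l\geq0}\frac1{\omega_p^2+\pi^2l^2}\Big)^2\leq4\sum_p\Big(\frac1{\omega_p^2}+\frac1{2\omega_p}\Big)^2\leq9\sum_p\omega_p^{-2}.
\]
This is finite for $d-1<2$.

For $d\geq3$, take $w_p(y,t)=s_p(y)\max\{1-\omega_pt,0\}$ with $p\in\N^{d-1}$. These functions lie in $W$ and are orthogonal in $H^1(Q)$. They satisfy $\|w_p\|_{H^1}^2=\frac43\omega_p$ and $\mathfrak t[w_p]=1$. By \eqref{eq:HS}, the squared Hilbert--Schmidt norm of $\mathfrak t$ on $W$ is at least $\frac9{16}\sum_p\omega_p^{-2}=+\infty$.
\end{proof}

\begin{theorem}\label{thm:robin}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. Let $\mu_1,\mu_2$ be Robin fields of equal mass with continuous coefficients $\sigma_1,\sigma_2\geq0$ that are not identical. Then $\KL(\mu_1\|\mu_2)<+\infty$ if and only if $d<3$.
\end{theorem}

\begin{proof}
Both actions are equivalent to the inner product of $H^1(\Omega)$. We apply Lemma \ref{lem:criterion} to their difference $\bb[u]=\int_{\partial\Omega}(\sigma_1-\sigma_2)u^2\,\D S$.

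Let $d<3$. Finitely many charts $\Phi_i$ cover $\partial\Omega$, so $|\bb[u]|\leq K\sum_i\mathfrak t[u\circ\Phi_i]$. By Lemmas \ref{lem:compare} and \ref{lem:face}, $\bb$ is Hilbert--Schmidt.

Let $d\geq3$. Choose a chart $\Phi$ such that, on $\Phi(F)$, the function $\sigma_1-\sigma_2$ has one sign and is bounded away from zero. For $w\in W$, let $Rw$ be $w\circ\Phi^{-1}$ extended by zero. Then $R:W\to H^1(\Omega)$ is bounded and $\mathfrak t[w]\leq K|\bb[Rw]|$. By the same two Lemmas, $\bb$ cannot be Hilbert--Schmidt.
\end{proof}

\begin{remark}
In the arXiv version of \cite{SF}, two Robin fields are compared through the Neumann field, by transitivity. This gives finiteness for $d<3$. It does not by itself give divergence for $d\geq3$, as two measures singular to a third may be equivalent to each other. The proof above treats that case directly.
\end{remark}

For Dirichlet against Robin conditions, one test function at a time is enough.

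\begin{theorem}\label{thm:dirichlet}
Let $\mu_{\mathrm D}$ and $\mu_\sigma$ be the Dirichlet field and a Robin field of equal mass over a bounded Lipschitz domain in $\R^d$, $d\geq1$. Then $\KL(\mu_{\mathrm D}\|\mu_\sigma)=\KL(\mu_\sigma\|\mu_{\mathrm D})=+\infty$.
\end{theorem}

\begin{proof}
Let $P$ be the $\q_\sigma$-orthogonal projection of $H^1(\Omega)$ onto $H_0^1(\Omega)$. The two actions agree on $H_0^1(\Omega)$, so \eqref{eq:green} gives $\hat G_{\mathrm D}=P\hat G_\sigma$. The constant $1$ has non-zero trace, so there is $w\neq0$ with $Pw=0$. By density, choose test functions with $\hat G_\sigma f_n\to w$. Then
\[
\alpha_n=\frac{C_{\mathrm D}[f_n]}{C_\sigma[f_n]}=\frac{\q_\sigma[P\hat G_\sigma f_n]}{\q_\sigma[\hat G_\sigma f_n]}\longrightarrow0 .
\]
By \eqref{eq:sup} and \eqref{eq:finite}, the two relative entropies are at least $h(\alpha_n)$ and $h(1/\alpha_n)$. Both bounds tend to $+\infty$.
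\end{proof}

\subsection{Mutual Information between Two Regions}\label{sec:mi}

On $\R^d$, the operator $\hat G$ is convolution with the fundamental solution $G(|x|)$ of $-\Delta+m^2$,
\[
G(r)=\int_0^\infty(4\pi t)^{-d/2}\,\E^{-m^2t-r^2/4t}\,\D t\qquad(r>0).
\]
This function is positive, smooth and decreasing. It decays exponentially together with its derivative, and $\int_{\R^d}G(|x|)\,\D x=m^{-2}$.

\begin{theorem}\label{thm:separated}
Let $A,B\subset\R^d$ be regions with $A$ bounded and $\delta=\dist(A,B)>0$. Let $S=\{x:0<\dist(x,A)<\delta/2\}$, and let $|S|$ be its volume. Then
\begin{equation}\label{eq:area}
I(A:B)\leq\frac{2\,G(\delta/2)}{\delta^2}\,|S|<+\infty .
\end{equation}
\end{theorem}

\begin{proof}
Take $f_j,g_j,\rho_j$ as in \eqref{eq:canonical} and put $u_j=\hat Gg_j$. The $u_j$ are $\q$-orthonormal. Let
\[
\eta(x)=\max\{1-2\dist(x,A)/\delta,\,0\}.
\]
This Lipschitz function equals $1$ on $A$ and $0$ on $B$, and $|\nabla\eta|\leq(2/\delta)\mathbf 1_S$ almost everywhere. Therefore
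\[
\rho_j=\int f_ju_j=\int(f_j-\rho_jg_j)\,\eta u_j=\q\big(\hat G(f_j-\rho_jg_j),\,\eta u_j\big).
\]
Since $C[f_j-\rho_jg_j]=1-\rho_j^2$, the Cauchy--Schwarz inequality gives $\rho_j^2\leq(1-\rho_j^2)\,\q[\eta u_j]$. By the product rule,
\begin{equation}\label{eq:ims}
\q[\eta u_j]=\q(u_j,\eta^2u_j)+\int|\nabla\eta|^2u_j^2 ,
\end{equation}
and the first term on the right is $\int g_j\eta^2u_j=0$. Consequently,
\begin{equation}\label{eq:key}
-\log(1-\rho_j^2)\leq\frac{\rho_j^2}{1-\rho_j^2}\leq\int|\nabla\eta|^2u_j^2\leq\frac4{\delta^2}\int_Su_j^2 .
\end{equation}

It remains to sum over $j$. Put $r=\delta/2$, fix $x\in S$, and let $w(y)=\min\{G(|x-y|),G(r)\}$. Then $w\in H^1(\R^d)$. On $B$ we have $|x-y|>r$, hence $w(y)=G(|x-y|)$, and so
\[
u_j(x)=\int g_jw=\q(u_j,w).
\]
Bessel's inequality yields $\sum_ju_j(x)^2\leq\q[w]$, a finite number independent of $x$ and $E$. This already proves that $I(A:B)$ is finite.

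To obtain the constant, note that $(-\Delta+m^2)w=0$ for $|x-y|>r$, and that $w-G(r)$ vanishes elsewhere. Multiplying the equation by $w-G(r)$ and integrating by parts gives $\q[w]=m^2G(r)\int w\leq G(r)$. Now \eqref{eq:canonical} and \eqref{eq:key} give $D_E\leq2\delta^{-2}G(r)|S|$ for every $E$, and \eqref{eq:sup} completes the proof.
\end{proof}

\begin{remark}
For a fixed bounded region $A$ with smooth boundary, $|S|=(1+o(1))\,|\partial A|\,\delta/2$ as $\delta\to0$, where $|\partial A|$ is the surface area. Hence $I(A:B)\leq(1+o(1))\,|\partial A|\,G(\delta/2)/\delta$, uniformly in $B$. For $d\geq3$ this is of order $|\partial A|\,\delta^{1-d}$. It is an area law in the sense of an upper bound, as in \cite{Wolf}. The identity $I(A:B)=I(\partial A:\partial B)$, for which \cite{SF} gives a formal argument, is a different statement and is not proved here.
\end{remark}

When the regions touch, both can measure the field on the common face to any accuracy.

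\begin{theorem}\label{thm:touching}
Let $A,B\subset\R^d$ be disjoint regions. Suppose that, after a rigid motion, $(-\ell,0)\times U\subset A$ and $(0,\ell)\times U\subset B$ for some $\ell>0$ and some region $U\subset\R^{d-1}$. Then $I(A:B)=+\infty$. In particular, this holds for open rectangles touching along a face.
\end{theorem}

\begin{proof}
Choose $0\neq\psi\in C_0^\infty(U)$, with $\psi=1$ if $d=1$, and $0\leq\chi\in C_0^\infty((0,1))$ with $\int\chi=1$. For $0<\varepsilon<\ell$, the functions $f_\pm(t,y)=\varepsilon^{-1}\chi(\pm t/\varepsilon)\psi(y)$ satisfy $f_-\in C_0^\infty(A)$ and $f_+\in C_0^\infty(B)$. Their Fourier transforms $\hat\chi(\pm\varepsilon\tau)\hat\psi(p)$ are bounded in modulus by $|\hat\psi(p)|$ and tend to $\hat\psi(p)$ as $\varepsilon\to0$. By dominated convergence, $C[f_-]$, $C[f_+]$ and $C(f_-,f_+)$ all tend to
\[
\int\frac{|\hat\psi(p)|^2}{\tau^2+|p|^2+m^2}\,\frac{\D\tau\,\D^{d-1}p}{(2\pi)^d}.
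\]
This number is positive, and it is finite because the integral over $\tau$ contributes at most a factor $\pi/m$. So the correlation coefficient $\rho$ of $\varphi(f_-)$ and $\varphi(f_+)$ tends to $1$. By \eqref{eq:sup} and \eqref{eq:canonical}, $I(A:B)\geq-\frac12\log(1-\rho^2)\to+\infty$.
\end{proof}

\section{Conclusion}

The three finiteness results of \cite{SF} can be read off from finite dimensional marginals. A change of mass is governed by the sum of $\omega_k^{-4}$ over a $d$-dimensional lattice, and a change of Robin coefficient by the sum of $\omega_p^{-2}$ over a $(d-1)$-dimensional lattice. This accounts for the critical dimensions $4$ and $3$. The mutual information of separated regions is bounded by the cost of a cutoff placed between them.

We have not tried to optimize the constant in \eqref{eq:area}. The identity \eqref{eq:ims} uses only that the action is local and of second order. This suggests that the bound extends to variable coefficients and curved backgrounds.

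\appendix

\section{A Region with an Outward Cusp}\label{app:cusp}

In this Appendix we show that Theorem \ref{thm:mass}(ii) needs more than smoothness of the pieces of the boundary. The example is a variant of the classical ``rooms and passages''. Let
\[
\Omega=\{(x,y):0<x<1,\ 0<y<g(x)\},\qquad g(x)=\E^{-1/x}\sin^2(\pi/x)+\E^{-1/x^2}.
\]
The function $g$ extends smoothly to $[0,1]$, so $\partial\Omega$ consists of three smooth arcs. Put $J_n=(\frac1{n+1},\frac1n)$ and $u_n(x,y)=\min\{1,\E^n\dist(x,\R\setminus J_n)\}$.

For large $n$, the gradient of $u_n$ has modulus $\E^n$ over two intervals of length $\E^{-n}$ at the ends of $J_n$, and vanishes elsewhere. On these intervals $g\leq Kn^4\E^{-3n}$. Hence
\[
\int_\Omega|\nabla u_n|^2\leq Kn^4\E^{-2n},\qquad\text{whereas}\qquad\int_\Omega u_n^2\geq K^{-1}n^{-2}\E^{-n}.
\]
The $u_n$ are orthogonal in $H^1(\Omega)$, and $\|u_n\|_{L^2}/\|u_n\|_{H^1}\to1$. By \eqref{eq:HS}, the form $\int_\Omega u^2$ is not Hilbert--Schmidt on $H^1(\Omega)$. By Lemma \ref{lem:criterion}, two Neumann fields over $\Omega$ with distinct masses have infinite relative entropy, although $d=2$.

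\end{document}
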